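# The Square-Root Law of Tree Samplers: Optimal Search with Terminal Feedback on Flow-Map Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree samplers steer a diffusion or flow model using only the rewards of finished samples. The Bootstrap Flow-Map Tree of Ji et al. (2026) makes their depth and time grid free, so the only remaining cost is the number $M$ of rollouts. We determine how far such a search can go. Best-of-$M$ moves at most $\log M$ nats from the prior. We prove that every tree sampler guided by its leaves satisfies
$$D_{\rm KL}(\text{output}\,\|\,\text{prior})\le\sqrt{8\mathcal DM}+2\log M,$$
where $\mathcal D$ integrates a bound on the posterior covariance over the noise levels in use. The bound assumes nothing about the reward, has no explicit dependence on dimension, and is attained up to a constant factor. The cost of any distant target is therefore at least quadratic in its log-likelihood ratio. For Gaussian-smoothed compactly supported priors and Lipschitz rewards that increase uniformly in some direction, the optimal reward gain is $\Theta(M^{1/4})$. For a hidden linear reward in dimension $d$, inspecting interior nodes does not improve this rate until $M\approx d^{2/3}$. Redrawing the ancestors of a leaf does improve it, to $\sqrt M$ for linear rewards.

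## 1 Introduction

When each evaluation of a candidate needs an experiment or a human judgement, the central question is how much a search can achieve with $M$ evaluations. For best-of-$M$ the answer is classical: the output stays within $\log M$ nats of the prior, whatever the reward (Beirami et al., 2024).

Tree samplers aim to do better by branching from promising noisy states. Diffusion Tree Sampling (DTS; Jain et al., 2025) values these states by backing up terminal rewards. The Bootstrap Flow-Map Tree (BFMT; Ji et al., 2026) produces a whole denoising path from any node with one function evaluation (NFE). It adds non-uniform time steps and a budget-aware selection rule.

The guarantees offered for these methods are asymptotic. Jain et al. state consistency. Ji et al. state a total variation rate whose hidden constants grow exponentially in the inverse temperature. Neither says which targets a given budget can reach, or whether another schedule or selection rule would reach much further. Since BFMT removes the cost of depth, the question can now be asked without fixing a time grid:

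> *Over all schedules, selection rules and backups, how far can a tree sampler move from its prior with $M$ terminal evaluations?*

The answer is of order $\sqrt M$ nats. The limit does not come from a reward that hides its optimum. It holds for every reward, even one known in advance, because a rollout says little about any short edge above it.

> **Contributions**
> - **Square-root law.** We bound the reach of every leaf-guided tree sampler, for every reward and every prior with bounded posterior covariance (Theorem 1).
> - **Optimal budget-aware sampler.** A tree with depth of order $\sqrt M$ and two children per level attains the bound (Theorem 3).
> - **Sharp search and alignment rates.** The optimal reward gain is $\Theta(M^{1/4})$ on a broad multimodal class, and sampling a Gaussian tilt costs $\Theta(D_{\rm KL}^2)$ rollouts (Theorem 2, Corollaries 5 and 6).
> - **Samplers that see the whole tree.** For a hidden linear reward and $M\le d$, the optimal gain is $M^{1/4}+M/\sqrt d$ up to a logarithm (Theorem 4).
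> - **Separation from re-noising.** On linear rewards, a sampler that discards ancestors needs quadratically fewer evaluations than any leaf-guided tree (Proposition 7).

## 2 Methodology: Leaf-Guided Tree Framework

**Background:** Let $p$ be a prior on $\mathbb R^d$ and $r$ a reward with prior mean $\bar r$. *Search* asks for a sample of high reward. *Alignment* asks for a sample from $\pi^*\propto e^{\beta r}p$.

We index noise levels by signal-to-noise ratio. A noisy state $y=\alpha x+\sigma\varepsilon$ is recorded as the node $(t,z)=(\alpha^2/\sigma^2,\ \alpha y/\sigma^2)$. The root is $(0,0)$, and clean data sit at $t=\infty$. The posterior at a node is
$$p_{t,z}(dx)=\frac{e^{\langle z,x\rangle-t|x|^2/2}}{\varphi_t(z)}\,p(dx),\tag{1}$$
where the normalizer $\varphi_t(z)$ is assumed finite. Its mean is $a_t(z)=\nabla\log\varphi_t(z)$ and its covariance is $\nabla^2\log\varphi_t(z)$.

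A stochastic flow map samples $p_{t,z}$ in one NFE (Holderrieth et al., 2026). We take it to be exact. In these coordinates, the bootstrap loop of BFMT is the following *rollout* from $(t,z)$:
$$X\sim p_{t,z},\qquad Z_s=z+(s-t)X+B_s-B_t\quad(s\ge t),\tag{2}$$
where $B$ is a fresh Brownian motion. This is stochastic localization (Eldan, 2013). We use two standard facts about it (El Alaoui and Montanari, 2022).

- **(F1)** Given the path up to time $s$, the leaf $X$ has law $p_{s,Z_s}$.
- **(F2)** The path solves $dZ_s=a_s(Z_s)\,ds+dW_s$ for a Brownian motion $W$.

**Tree samplers.** A tree sampler with budget $M$ starts with a rollout from the root. This gives a leaf $X^1$ and a path $Z^1$, and we set $t_1=0$. For $k=2,\dots,M$ it picks an earlier path $j_k<k$ and a finite fork time $t_k\ge0$. The path $Z^k$ copies $Z^{j_k}$ on $[0,t_k]$ and continues by a rollout with leaf $X^k$. The sampler returns one of its leaves, whose law we call $q$.

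The sampler is **leaf-guided** if each $(j_k,t_k)$ is a measurable function of $X^1,\dots,X^{k-1}$ and an independent random seed.

Such a sampler may know $p$ and $r$. It may use exact rewards, reward gradients, comparisons, or any other function of the leaves. The class contains DTS and BFMT with exact transitions, under any schedule, widening rule and backup. It also contains beam search and particle methods that score nodes by stochastic rollouts. It does not contain methods that score the denoised mean of an interior node.

**Effective depth.** Fix a positive, continuous, nonincreasing function $\kappa$ such that
$$\operatorname{Cov}(p_{t,z})\preceq\kappa(t)I\quad\text{for all }t,z.$$
If forks occur only at times $t\le T$, the *effective depth* is $\mathcal D=\int_0^T\kappa(t)\,dt$. It does not depend on the number of levels in the tree.

| Prior | $\kappa(t)$ | Bound on $\mathcal D$ |
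|---|---|---|
| $N(0,I)$, or any 1-strongly log-concave law | $1/(1+t)$ | $\log(1+T)$ |
| Any law on a ball of radius $R$ | $R^2$ | $R^2T$ |
| Any such law convolved with $N(0,\tau^2I)$ | $\frac{\tau^2}{1+\tau^2t}+\frac{R^2}{(1+\tau^2t)^2}$ | $R^2/\tau^2+\log(1+\tau^2T)$ |
| Independent one-hot tokens | $1/2$ | $T/2$ |

**Proposed Approach:** We condition on the leaves. This freezes the shape of the tree, however adaptively it was chosen. Each edge then acquires an extra drift, equal to the sum of the prediction errors of the rollouts through it. These errors are orthogonal.

Let $G_k(t)$ be the expected square root of the posterior probability of a target set, at time $t$ on path $k$. Orthogonality gives
$$G_k'(t)\le\frac{\kappa(t)}2\sum_{i<k}G_i(t).$$
Grönwall's inequality alone would allow growth by a factor $e^{\mathcal DM/2}$. But the system is triangular, since a rollout can profit only from earlier ones. Its solution is a Laguerre polynomial, which is at most $e^{\sqrt{2\mathcal DM}}$.

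> **Theorem 1 (Square-Root Law).** Consider a leaf-guided tree sampler that forks only at times $t\le T<\infty$. For every measurable set $A$,
> $$\mathbb P\big(X^k\in A\text{ for some }k\le M\big)\le M\sqrt{p(A)}\;e^{\sqrt{2\mathcal DM}}.$$
> Moreover, $D_{\rm KL}(q\,\|\,p)\le\sqrt{8\mathcal DM}+2\log M$.

The proof is in Appendix A. For regular rewards the cap $T$ can be dropped, because very late forks barely change the reward. Write $m(t,z)=\int r\,dp_{t,z}$ for the mean value of a node.

> **Theorem 2 (Reward Ceiling).** Let $r$ be Lipschitz. Suppose $|\nabla m(t,z)|\le\ell(t)$ for a positive continuous $\ell$, and that
> $$V=\int_0^\infty\ell^2\,dt\qquad\text{and}\qquad H=\int_0^\infty\ell\sqrt\kappa\,dt$$
> are finite. Then every leaf-guided tree sampler, with unrestricted fork times, satisfies
> $$\mathbb E\,e^{\gamma(r(X^k)-\bar r)}\le\exp\big(\gamma^2V+H\sqrt{2M/V}\big)\qquad(\gamma\in\mathbb R,\ k\le M),$$
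> $$\mathbb E\max_{k\le M}r(X^k)-\bar r\le2\big(H\sqrt{2VM}+V\log M\big)^{1/2}.$$

The proof is in Appendix B. For $p=N(0,I)$ and a 1-Lipschitz reward, one can take $\ell(t)=1/(1+t)$, so $V=1$ and $H=2$.

**Budget-Aware Duels.** Both bounds are attained by a simple sampler. Cut a window $[t_-,t_+]$ into $K$ equal steps, and start at time $t_-$ on the first path. At each step:

1. Launch two rollouts from the current node. Their states at the end of the step are the two children.
2. Launch $n-1$ more rollouts from each child.
3. Move to the child whose $n$ leaves have the larger mean reward.

After $K$ steps, return the leaf of a fresh rollout. The total is $2Kn+2$ rollouts.

The values of the two children differ by about $K^{-1/2}$, so telling them apart takes $n\asymp K$ rollouts. The budget therefore sets the depth to $K\asymp\sqrt M$. With BFMT's one-call paths this tree costs $M$ NFEs. Stepwise rollouts would cost order $M^{3/2}$.

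> **Theorem 3 (Duels Attain the Law).**
> **(a)** Let $r$ be Lipschitz. Suppose $|\nabla m(t,z)|\ge\ell_0>0$ and $\operatorname{Var}_{p_{t,z}}(r)\le v$ for all $z$ and all $t\in[t_-,t_+]$. Put $V_0=\ell_0^2(t_+-t_-)$. For $M\ge56v/V_0$, duels with at most $M$ rollouts achieve
> $$\mathbb E_q r-\bar r\ge\tfrac1{14}\big(V_0^3M/v\big)^{1/4}.$$
> **(b)** There are absolute constants $c,C>0$ with the following property. For every integer $J\ge1$ there are a Gaussian prior and a cap $T$ with $J\le\mathcal D\le2J$ such that, for every $M\ge CJ$, some leaf-guided sampler has $D_{\rm KL}(q\,\|\,p)\ge c\sqrt{\mathcal DM}$.

The proof is in Appendix C. Part (b) shows that Theorem 1 has the right dependence on both $M$ and $\mathcal D$.

**Generalizability to Samplers That See Interior Nodes.** A sampler could fit a reward model to its feedback and use it to rank noisy states. The next theorem shows when this begins to pay.

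> **Theorem 4 (All Tree Samplers).** Let $p=N(0,I_d)$ and $r(x)=\langle\vartheta,x\rangle$, where $\vartheta\sim N(0,I_d/d)$ is hidden. Consider a tree sampler that sees all paths, all leaves and the rewards of the leaves, and forks at times from a fixed set of size $N$. Then
> $$\mathbb E\max_{k\le M}r(X^k)\le C\Big(M^{1/4}+\frac{M\log(2MN)}{\sqrt d}\Big).$$
> Conversely, for $C\le M\le d$, some such sampler with $N\le M$ has expected reward at least $c\,(M^{1/4}+M/\sqrt d)$. The constants $c,C>0$ are absolute.

The proof is in Appendix D. Up to logarithms, interior nodes do not change the rate before $M=d^{2/3}$.

## 3 Results for Search and Alignment

The results of this section are proved in Appendix E. Call $p$ an *$(R,\tau)$-smoothed prior* if $p=\nu*N(0,\tau^2I)$, where $\tau>0$ and $\nu$ is any law on the centered ball of radius $R$. Such a prior can have any number of modes. Throughout, $\mathbf e$ is a unit vector.

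**Search Result:** On these priors, Theorems 2 and 3 match instance by instance.

> **Corollary 5 (Fourth-Root Law).** Let $p$ be $(R,\tau)$-smoothed. Let $r$ be $L$-Lipschitz with $\langle\mathbf e,\nabla r\rangle\ge L_0>0$ almost everywhere. As $M\to\infty$, the supremum of $\mathbb E_qr-\bar r$ over leaf-guided tree samplers is $\Theta(M^{1/4})$. The constants depend only on $R,\tau,L,L_0$. The upper bound holds for every $L$-Lipschitz reward.

**Alignment Result:** Importance sampling pays exponentially in the log-likelihood ratio of the target (Chatterjee and Diaconis, 2018). Tree search pays at least quadratically, and sometimes no more.

> **Corollary 6 (Quadratic Cost of Alignment).**
> **(a)** Let $I>0$ be a median of $\log(d\pi^*/dp)$ under $\pi^*$. If a sampler as in Theorem 1 has $D_{\rm TV}(q,\pi^*)\le1/4$, then
> $$M\ge\min\Big\{\frac{I^2}{32\,\mathcal D},\ \frac{e^{I/4}}4\Big\}.$$
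> **(b)** Let $p=N(0,I_d)$, $r(x)=\langle\mathbf e,x\rangle$ and $\beta\ge1$, so that $D_{\rm KL}(\pi^*\|p)=\beta^2/2$. Total variation error $1/4$ requires $M\ge\beta^4/400$ for every leaf-guided sampler, with unrestricted fork times. Error $\epsilon\in(0,1)$ is achieved with $O(\beta^4/\epsilon)$ rollouts.

**Impact of Fixed Ancestors.** A tree keeps the ancestors of a leaf forever. One could redraw them at no model cost, because the ancestor of $X$ at time $t$ on a fresh path is $tX+\sqrt t\,G$ with $G\sim N(0,I)$. This re-noising move is well known (Cotter et al., 2013; Uehara et al., 2025), and the next bound is elementary. Combined with Theorem 2, it shows that no leaf-guided tree can imitate the move.

> **Proposition 7 (Re-noising Breaks the Law).** Let $p$ be $(R,\tau)$-smoothed, $r(x)=\langle\mathbf e,x\rangle$ and $t=(K-1)/\tau^2$. Start from $X\sim p$. Repeat $K$ times: set $Z=tX+\sqrt t\,G$ with fresh $G$, draw two samples from $p_{t,Z}$, and replace $X$ by the one with larger reward. This uses $2K+1$ NFEs and gives $\mathbb E\,r(X)\ge\frac\tau3\sqrt K-R$.

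For a standard Gaussian prior and a unit linear reward, the comparison is as follows.

| Method | Gain with $M$ evaluations | Evaluations for gain $\beta$ |
|---|---|---|
| Best-of-$M$ | $\Theta(\sqrt{\log M})$ | $e^{\Theta(\beta^2)}$ |
| Optimal leaf-guided tree | $\Theta(M^{1/4})$ | $\Theta(\beta^4)$ |
| Re-noising | $\Omega(\sqrt M)$ | $O(\beta^2)$ |

## Related Work

**Search in Trees.** The complexity of search in random trees has been studied when edge values are observed (Karp and Pearl, 1983; Aldous, 1992; Pemantle, 2009; Addario-Berry and Maillard, 2020). Here they are hidden, and the searcher also chooses where to branch. The balance between step size and noise in our duels is familiar from noisy evolution strategies (Arnold, 2002). Jeon and Tao (2026) report empirical gains from search that moves in both directions of time. We know of no earlier square-root bound covering all adaptive trees.

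**Lower Bounds for Sampling.** Vence-Nogueira (2026) shows that sampling an $L$-Lipschitz log-tilt of a Gaussian takes $\Theta(Le^{L^2/8})$ queries in the worst case. Zhu and Lu (2026) prove worst-case bounds exponential in the horizon for autoregressive models. These results concern the hardest reward in a class, whereas Theorem 1 applies to each reward, including easy ones. Xun and Price (2026) bound a different resource, the score queries needed to sample the prior.

**Techniques.** Integrated covariance bounds such as $\mathcal D$ appear in the localization schemes of Chen and Eldan (2022). Taking a power of a conditional expectation as a test function follows Neveu's (1976) proof of hypercontractivity. The drift identity on an adaptive tree and the resulting triangular system are, to our knowledge, new.

## Conclusion

With $M$ rollouts, a leaf-guided tree can move order $\sqrt{\mathcal DM}$ nats from its prior. No schedule or selection rule improves this order, and budget-aware duels attain it.

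The law is a ceiling, so hard rewards may cost far more. It assumes exact stochastic rollouts and does not cover the variant of BFMT built on deterministic consistency models. The quantity $\mathcal D$ is a worst case over states and may be large for real data. The optimal constant remains open.

# Appendix: Theoretical Derivations

## A Proof of Theorem 1

Steps 1–3 do not use the cap $T$.

**Notation.** For $s>0$, let $o_k(s)$ be the rollout that created the edge of path $k$ at time $s$. That is, $o_k(s)=k$ if $s>t_k$, and $o_k(s)=o_{j_k}(s)$ otherwise. If $B^i$ is the Brownian motion of rollout $i$, then
$$Z^k_t=\int_0^t\big(X^{o_k(s)}\,ds+dB_s^{o_k(s)}\big).\tag{3}$$
Whenever $o_i(s)=o_k(s)$, the paths $Z^i$ and $Z^k$ agree on $[0,s]$. Define
$$\xi_i(s)=X^i-a_{s\vee t_i}\big(Z^i_{s\vee t_i}\big),\qquad F_k(s)=\sum_{i<k:\ o_i(s)=o_k(s)}\xi_i(s).$$
Let $\mathcal H_i(s)$ be the σ-field generated by the seed, the first $i-1$ rollouts, and $Z^i$ on $[0,s\vee t_i]$. By (F1) and the monotonicity of $\kappa$,
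$$\mathbb E[\xi_i(s)\mid\mathcal H_i(s)]=0,\qquad\operatorname{Cov}(\xi_i(s)\mid\mathcal H_i(s))\preceq\kappa(s)I.\tag{4}$$

Put $\mathcal A=\partial_t+\frac12\Delta+\langle a_t,\nabla\rangle$. If $f$ has at most linear growth, then $h(t,z)=\int f\,dp_{t,z}$ is $C^{1,2}$ and
$$\mathcal Ah=0,\qquad\nabla h=\operatorname{Cov}_{p_{t,z}}(f(X),X).\tag{5}$$
The first identity holds because $\partial_t+\frac12\Delta$ annihilates both $\varphi$ and $h\varphi$.

Call $g\in C^{1,2}$ *regular* if $|g|$, $|\nabla g|$ and $|\mathcal Ag|$ grow at most exponentially in $|z|$, uniformly on bounded time intervals.

For finite $t$, the variable $\sup_{s\le t}|Z^k_s|$ has all exponential moments. This follows from (2) by induction on $k$. Indeed, $\nabla^2\log\varphi_s\preceq\kappa(0)I$ makes $a_s$ Lipschitz and makes every $p_{s,z}$ uniformly sub-Gaussian about its mean. Together with (4), this justifies the expectations and uses of Fubini's theorem below.

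**Step 1: The drift of an adaptively chosen path.** We claim that for regular $g$,
$$\mathbb E\,g(t,Z^k_t)=g(0,0)+\int_0^t\mathbb E\Big[\mathcal Ag(s,Z_s^k)+\big\langle\nabla g(s,Z^k_s),F_k(s)\big\rangle\Big]ds.\tag{6}$$

Fix the seed. Let $\mathbb P_0$ be the law under which $X^1,\dots,X^k$ are i.i.d. from $p$ and independent of the Brownian motions $B^1,\dots,B^k$, with the tree built by the same rules. By (1), the true law has density
$$\mathcal L=\prod_{i\le k}\frac{\exp\big(\langle Z^i_{t_i},X^i\rangle-t_i|X^i|^2/2\big)}{\varphi_{t_i}(Z^i_{t_i})}$$
with respect to $\mathbb P_0$.

Now fix $X^1,\dots,X^k$. Because the sampler is leaf-guided, every $t_i$ and $o_i(\cdot)$ is then deterministic. This is the only use of that hypothesis. For $o=o_k(s)$ we have $X^o-a_s(Z^k_s)=\xi_o(s)$. So Itô's formula under $\mathbb P_0$, applied to (3), gives
$$g(t,Z^k_t)=g(0,0)+\int_0^t\big[\mathcal Ag+\langle\nabla g,\xi_{o_k(s)}(s)\rangle\big]ds+\int_0^t\langle\nabla g,dB_s^{o_k(s)}\rangle,\tag{7}$$
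with $g$ and its derivatives evaluated at $(s,Z_s^k)$.

We use Gaussian integration by parts (Nualart, 2006, §1.3). Let $u$ be adapted and square integrable. Let $\Phi$ be a smooth function of finitely many Wiener integrals which, with its gradient, grows at most exponentially. Then
$$\mathbb E\Big[\Phi\int\langle u_s,dB_s\rangle\Big]=\mathbb E\int\langle u_s,D_s\Phi\rangle\,ds,$$
where $D_s\Phi$ is the Malliavin derivative.

With the leaves fixed, $\mathcal L$ is a smooth function of the Gaussian vector $(Z^i_{t_i})_{i\le k}$. It has the required growth because $\log\varphi_{t_i}$ is convex with Lipschitz gradient. By (3), $Z^i_{t_i}$ contains the increment $dB^o_s$ exactly when $s\le t_i$ and $o_i(s)=o$. Equivalently, $i\ne o$ and $o_i(s)=o$. For such $i$, the gradient in $Z^i_{t_i}$ of the logarithm of the $i$th factor of $\mathcal L$ is
$$X^i-a_{t_i}(Z^i_{t_i})=\xi_i(s).$$
Hence the derivative of $\mathcal L$ with respect to $dB_s^o$ is
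$$\mathcal L\sum_{i\le k:\ i\ne o,\ o_i(s)=o}\xi_i(s).$$

Multiply (7) by $\mathcal L$, and integrate first over the Brownian motions and then over the leaves. The stochastic integral supplies the terms $i\ne o_k(s)$, and the drift supplies the term $i=o_k(s)$. We obtain (6) with $F_k(s)+\xi_k(s)$ in place of $F_k(s)$. The extra term has mean zero by (4).

**Step 2: The size of the drift.** For any measurable vector field $w$ of at most exponential growth, we claim
$$\mathbb E\big\langle w(Z^k_s),F_k(s)\big\rangle^2\le\kappa(s)\sum_{i<k}\mathbb E|w(Z^i_s)|^2.\tag{8}$$
Put $\eta_i=\langle w(Z^i_s),\xi_i(s)\rangle$. Paths that share an edge share a position. Bounding the contribution of one edge by the sum over all edges gives
$$\big\langle w(Z^k_s),F_k(s)\big\rangle^2\le\sum_o\Big(\sum_{i<k:\ o_i(s)=o}\eta_i\Big)^2=\sum_{i,j<k}\eta_i\eta_j\,\mathbf 1\{o_i(s)=o_j(s)\}.$$
For $i<j$, the variables $\eta_i$ and $w(Z^j_s)$ and the indicator are $\mathcal H_j(s)$-measurable. By (4), the cross terms therefore have mean zero, and $\mathbb E\eta_i^2\le\kappa(s)\mathbb E|w(Z_s^i)|^2$. This proves (8).

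**Step 3: The triangular system.**

> **Lemma 8.** Let $g>0$ be regular, and let $c(t)>0$ be continuous. If $\mathcal Ag+\dfrac{|\nabla g|^2}{2c\,g}\le0$, then
> $$\mathbb E\,g(t,Z^k_t)\le g(0,0)\exp\sqrt{2(k-1)\int_0^tc\,\kappa\,ds}.$$

*Proof.* Scale $g$ so that $g(0,0)=1$. Take $w=\sqrt g\,\nabla g/|\nabla g|$, with $w=0$ where $\nabla g=0$. Then $|w|^2\le g$ and
$$\langle\nabla g,F_k\rangle=\frac{|\nabla g|}{\sqrt g}\langle w,F_k\rangle\le\frac{|\nabla g|^2}{2cg}+\frac c2\langle w,F_k\rangle^2.$$
Write $G_k(t)=\mathbb E\,g(t,Z^k_t)$ and $S(t)=\frac12\int_0^tc\kappa\,ds$. By (6), (8) and the hypothesis,
$$G_{k+1}(t)\le1+\int_0^t\sum_{i\le k}G_i(s)\,dS(s).$$
Induction on $k$, using $\sum_{i=0}^{k-1}\binom ij=\binom k{j+1}$, gives the first inequality in
$$G_{k+1}\le\sum_{j=0}^k\binom kj\frac{S^j}{j!}\le\sum_{j\ge0}\frac{(kS)^j}{(j!)^2}\le\Big(\sum_{j\ge0}\frac{(kS)^{j/2}}{j!}\Big)^2=e^{2\sqrt{kS}}.\qquad\square$$

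**Step 4: Choice of test function.** Let $f$ be measurable and bounded between two positive constants. Put $h(t,z)=\int f^2\,dp_{t,z}$ and $g=\sqrt h$. By (5), $\nabla h$ is bounded and
$$\mathcal Ag=-\frac{|\nabla h|^2}{8h^{3/2}}=-\frac{|\nabla g|^2}{2g}.$$
So $g$ is regular, and Lemma 8 applies with $c=1$. Since $t_k\le T$, (F1) and the Cauchy–Schwarz inequality give
$$\mathbb Ef(X^k)=\mathbb E\int f\,dp_{T,Z^k_T}\le\mathbb E\,g(T,Z^k_T)\le\|f\|_{L^2(p)}\,e^{\sqrt{2\mathcal DM}}.\tag{9}$$
By approximation, (9) holds for every measurable $f\ge0$.

Taking $f=\mathbf 1_A$ and summing over $k$ proves the first claim. Since the output is a leaf, (9) also gives $\int f\,dq\le Me^{\sqrt{2\mathcal DM}}\|f\|_{L^2(p)}$. Hence $q\ll p$ and $\|dq/dp\|_{L^2(p)}\le Me^{\sqrt{2\mathcal DM}}$. By Jensen's inequality, $D_{\rm KL}(q\|p)\le2\log\|dq/dp\|_{L^2(p)}$, which proves the second claim. $\blacksquare$

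## B Proof of Theorem 2

Define
$$c(t)=\frac HV\,\frac{\ell(t)}{\sqrt{\kappa(t)}},\qquad b(t)=\frac{\gamma^2}2\int_0^t\ell^2\Big(1+\frac1c\Big)ds,\qquad g=e^{\gamma(m-\bar r)-b}.$$
Then $b(\infty)=\gamma^2V$, $\int_0^\infty c\kappa=H^2/V$ and $g(0,0)=1$. The function $g$ is regular. By (5),
$$\mathcal Ag+\frac{|\nabla g|^2}{2cg}=g\Big[\frac{\gamma^2}2|\nabla m|^2\Big(1+\frac1c\Big)-b'\Big]\le0.$$
Lemma 8 gives $\mathbb E\,g(t,Z^k_t)\le\exp(H\sqrt{2M/V})$ for all $t$.

Since $Z^k_t/t\to X^k$, (F1) and martingale convergence give $m(t,Z^k_t)\to r(X^k)$ almost surely. Fatou's lemma proves the first claim.

For $\gamma>0$, Jensen's inequality and a sum over $k$ now yield
$$\gamma\Big(\mathbb E\max_kr(X^k)-\bar r\Big)\le\log M+\gamma^2V+H\sqrt{2M/V}.$$
Optimizing over $\gamma$ proves the second claim. $\blacksquare$

## C Proof of Theorem 3

**Step 1: One duel.** Condition on the past. Let $m_1,m_2$ be the mean values of the two children, and put $\Delta=m_1-m_2$. Let $\hat\Delta$ be the difference of their empirical means. Given the children, the $2n$ leaves are independent posterior draws by (F1). Hence $\mathbb E|\hat\Delta-\Delta|\le\sqrt{2v/n}$.

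By (F2) and (5), $dm=\langle\nabla m,dW\rangle$ along a rollout. So $\Delta$ is the terminal value of a continuous square-integrable martingale that starts at zero and has quadratic variation at least $2V_0/K$. By the Dambis–Dubins–Schwarz theorem and optional stopping,
$$\mathbb E|\Delta|\ge\mathbb E\big|N(0,2V_0/K)\big|=2\sqrt{V_0/(\pi K)}.$$

The winner's value is $\frac12(m_1+m_2)+\frac12\Delta\operatorname{sgn}\hat\Delta$, with ties assigned sign $+1$. The first term has expectation equal to the current value. Also $\Delta\operatorname{sgn}\hat\Delta\ge|\Delta|-2|\hat\Delta-\Delta|$. With $n=\lceil8\pi Kv/V_0\rceil$, the expected gain is therefore at least
$$\sqrt{\frac{V_0}{\pi K}}-\sqrt{\frac{2v}n}\ge\frac12\sqrt{\frac{V_0}{\pi K}}.$$

**Step 2: Part (a).** The starting node has expected value $\bar r$. Summing over the $K$ steps gives
$$\mathbb E_qr-\bar r\ge\tfrac12\sqrt{V_0K/\pi}.\tag{10}$$
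The value martingale accumulates variance at least $V_0$ over the window, so $v\ge V_0$. Thus $2Kn+2\le56K^2v/V_0$. Take $K=\lfloor\sqrt{MV_0/(56v)}\rfloor$, which is at least half of that square root. Part (a) follows from (10), since $2\sqrt{2\pi}\cdot56^{1/4}<14$.

**Step 3: Part (b).** Let $p$ have independent coordinates $x_j\sim N(0,4^{-j})$ for $0\le j<J$, and let $T=4^J$. Then $\kappa(t)=1/(1+t)$ and $\mathcal D=\log(1+4^J)\in[J,2J]$.

The reward $r_j(x)=2^jx_j$ has mean value $2^jz_j/(4^j+t)$. On the window $[4^j,4^{j+1}]$ it satisfies the hypotheses of part (a) with $V_0=3/25$ and $v=1/2$.

Run $K$ duels for $r_j$ on window $j$, for $j=0,\dots,J-1$ in order, and finish with one rollout. This costs $O(JK^2)$ rollouts, so we may take $K\asymp\sqrt{M/J}$. Outside window $j$, the comparisons are independent of the fresh increments of coordinate $j$, so they leave the expected value of $r_j$ unchanged. As in (10), $\mathbb E_qr_j\ge c'\sqrt K$ for every $j$, with $c'>0$ absolute.

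Under $p$ the $r_j$ are independent standard Gaussians. The Donsker–Varadhan inequality, applied to $\sum_j(\mathbb E_qr_j)\,r_j$, gives
$$D_{\rm KL}(q\|p)\ge\tfrac12\sum_j(\mathbb E_qr_j)^2\ge\tfrac12c'^2JK\ge c\sqrt{\mathcal DM}.\qquad\blacksquare$$

## D Proof of Theorem 4

For $p=N(0,I_d)$, use the clock $u=t/(1+t)$. By (F2), the posterior mean $Z_t/(1+t)$ is a standard Brownian motion in $u$, and it reaches the leaf at $u=1$. We may therefore draw $M$ independent Brownian motions on $[0,1]$ in advance, and let rollout $k$ use the increments of the $k$th one after its fork time. Let $\omega$ consist of these motions and the seed. It is independent of $\vartheta$.

**Step 1: All shapes at once.** A *shape* $\mathsf s$ is a sequence of moves $(j_k,t_k)_{k\le M}$. Put $\Lambda=M\log(2MN)$. There are at most $e^\Lambda$ pairs consisting of a shape and a leaf index. Let $Y^*$ be the largest absolute reward over all such pairs. Given $\vartheta$, each of these rewards is $N(0,|\vartheta|^2)$, so
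$$\mathbb E(Y^*)^2=O(\Lambda).\tag{11}$$
Put $\epsilon=12\sqrt{\Lambda/d}$. If $\epsilon>1/4$, then $\sqrt\Lambda=O(\Lambda/\sqrt d)$, and (11) already proves the upper bound. Assume from now on that $\epsilon\le1/4$.

For a fixed shape, the leaves form the rows of an $M\times d$ matrix $\mathbf X_{\mathsf s}$ with i.i.d. columns $N(0,Q_{\mathsf s})$. The matrix $Q_{\mathsf s}$ is positive definite because each leaf contains a fresh increment. Let $\Gamma_{\mathsf s}=\mathbf X_{\mathsf s}\mathbf X_{\mathsf s}^\top/d$.

The singular values of an $M\times d$ standard Gaussian matrix lie within $\sqrt M+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=2\sqrt\Lambda$ and use $\sqrt M\le2\sqrt\Lambda$. A union bound gives an event $\mathcal E$, determined by $\omega$ and of probability at least $1-2e^{-\Lambda}$, on which
$$(1-\epsilon)Q_{\mathsf s}\preceq\Gamma_{\mathsf s}\preceq(1+\epsilon)Q_{\mathsf s}\quad\text{for every }\mathsf s.\tag{12}$$
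By (11) and Cauchy–Schwarz, the complement of $\mathcal E$ contributes $O(1)$ to the expected maximum.

**Step 2: Comparison with a leaf-guided sampler.** Fix $\omega\in\mathcal E$. The sampler is now a deterministic rule that maps past rewards to the next move. Let $\mathsf s(y)$ be the shape it builds on the reward sequence $y\in\mathbb R^M$.

Call a family $(\Sigma_{\mathsf s})$ of positive definite matrices *consistent* if each leading $k\times k$ block depends only on the first $k$ moves. For such a family, define
$$f_\Sigma(y)=N\big(y;0,\Sigma_{\mathsf s(y)}\big).$$
This is a probability density, because it factors into Gaussian conditional densities of $y_k$ that depend only on $y_1,\dots,y_{k-1}$.

The density of the actual rewards given $\omega$ is $f_\Gamma$. The density $f_Q$ is that of the leaves when the same rule runs as a leaf-guided sampler on the one-dimensional prior $N(0,1)$.

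Consider the family $\Sigma=2\Gamma-Q+4\epsilon^2Q$. By (12), the eigenvalues of $Q^{-1/2}\Gamma Q^{-1/2}$ have the form $1+x$ with $|x|\le\epsilon$. For such $x$,
$$0<\Big(\frac2{1+x}-1\Big)^{-1}=1+2x+\frac{2x^2}{1-x}\le1+2x+4\epsilon^2,\qquad\frac{\sqrt{1+2x+4\epsilon^2}}{1+x}\le e^{4\epsilon^2}.$$
The first bound shows that $\Sigma$ is positive definite, hence consistent, and that $2\Gamma^{-1}-Q^{-1}\succeq\Sigma^{-1}$. The second bounds the ratio of determinants. Together they give $f_\Gamma^2/f_Q\le e^{4M\epsilon^2}f_\Sigma$ pointwise. Hence
$$D_{\rm KL}(f_\Gamma\|f_Q)\le\log\int f_\Gamma^2/f_Q\le4M\epsilon^2.$$

**Step 3: Upper bound.** Apply Theorem 2 to $f_Q$, with $V=1$ and $H=2$. The Donsker–Varadhan inequality gives, for $\gamma>0$,
$$\gamma\,\mathbb E\Big[\max_kr(X^k)\,\Big|\,\omega\Big]\le4M\epsilon^2+\log M+\gamma^2+\sqrt{8M}.$$
Optimizing over $\gamma$ bounds the conditional expectation by $O(M^{1/4}+\epsilon\sqrt M)$. This is $O(M^{1/4}+\Lambda/\sqrt d)$, as claimed.

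**Step 4: Matching samplers.** On the window $t\in[0,1]$, Theorem 3(a) applies with $V_0=|\vartheta|^2/4$ and $v=|\vartheta|^2$. The parameters $K$ and $n$ depend only on $M$ and the ratio $v/V_0=4$. The expected reward is thus of order at least $\mathbb E|\vartheta|\,M^{1/4}\asymp M^{1/4}$.

For the other term, spend $\lfloor M/2\rfloor$ rollouts at the root. Their rewards reveal the projection $\hat\vartheta$ of $\vartheta$ onto the span of their leaves, and $\mathbb E|\hat\vartheta|\asymp\sqrt{M/d}$. Then take $K=\lfloor M/4\rfloor-1$ equal steps across $u\in[0,\frac12]$. At each step create two children, and keep the one whose state has the larger inner product with $\hat\vartheta$. Finish with one rollout.

Each step gains $|\hat\vartheta|/\sqrt{2\pi K}$ in expectation. The component $\vartheta-\hat\vartheta$ contributes zero on average. The expected reward is therefore of order $M/\sqrt d$. The better of the two samplers proves the claim. $\blacksquare$

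## E Proofs for Section 3

### E.1 Proof of Corollary 5

Put $\lambda=1+\tau^2t$. Completing the square in (1) shows that, under $p_{t,z}$,
$$X=\frac{\mu+\tau^2z}\lambda+\frac{\tau G}{\sqrt\lambda},\tag{13}$$
where $|\mu|\le R$ and $G\sim N(0,I)$ is independent of $\mu$. So we may take $\kappa(t)=\tau^2/\lambda+R^2/\lambda^2$.

The conditional mean $\mathbb E[r(X)\mid\mu]$ is $(L/\lambda)$-Lipschitz in $\mu$, so its standard deviation is at most $LR/\lambda$. By (5) and Gaussian integration by parts in $G$,
$$\Big|\nabla m-\frac{\tau^2}\lambda\,\mathbb E\nabla r(X)\Big|=\frac{|\operatorname{Cov}(r(X),\mu)|}{\lambda}\le\frac{LR^2}{\lambda^2}.\tag{14}$$
Hence $|\nabla m|\le L\kappa(t)$. Both $\int\kappa^2$ and $\int\kappa^{3/2}$ are finite, so Theorem 2 gives the upper bound.

For the lower bound, let $\lambda_0=1+2LR^2/(L_0\tau^2)$. On the window where $\lambda_0\le\lambda\le2\lambda_0$, (14) gives $|\nabla m|\ge L_0\tau^2/(4\lambda_0)$. By (13) and the Gaussian Poincaré inequality, $\operatorname{Var}_{p_{t,z}}(r)\le L^2\kappa(0)$. Theorem 3(a) now applies. $\blacksquare$

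### E.2 Proof of Corollary 6

**Step 1: Lower bounds.** For (a), let $A=\{\log(d\pi^*/dp)\ge I\}$. Then $p(A)\le e^{-I}$ and $q(A)\ge1/4$. Theorem 1 gives $I\le\sqrt{8\mathcal DM}+2\log(4M)$. One of the two terms is at least $I/2$, which is the claim.

For (b), we have $\pi^*=N(\beta\mathbf e,I_d)$, so $q(r\ge\beta)\ge1/4$. Theorem 2 with $\gamma=\beta/2$ and Markov's inequality give
$$\tfrac14\le M\exp\big(-\beta^2/4+\sqrt{8M}\big).$$
Thus $\beta^2/4\le\sqrt{8M}+\log(4M)\le5\sqrt M$, and $M\ge\beta^4/400$.

**Step 2: A sampler for (b).** Set
$$K=\lceil4\pi\beta^2/\epsilon\rceil,\qquad n=\lceil8\pi\beta^2\rceil,\qquad\delta=\frac1{2K},\qquad\rho^2=\frac{2\pi\beta^2}K\le\frac\epsilon2.$$
Run $K$ duels of length $\delta$ in the clock $u$ of Appendix D, covering $[0,\frac12]$. Then return a fresh rollout. The cost is $O(\beta^4/\epsilon)$.

In each duel, $\Delta\sim N(0,2\delta)$. The error $\hat\Delta-\Delta$ is Gaussian, is independent of the children, and has known variance at most $2/n\le2\delta(1-\rho^2)/\rho^2$. Add independent Gaussian noise to $\hat\Delta$ so that its correlation with $\Delta$ is exactly $\rho$.

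Let $U$ be the standardized $\hat\Delta$. Regressing $\Delta$ on $U$ shows that the winner's increment in value is
$$\sqrt{\delta/2}\,\Big(\rho|U|+\sqrt{2-\rho^2}\,U'\Big),$$
where $U,U'$ are independent standard Gaussians, fresh at each step. The $K$ increments have total mean $K\rho\sqrt{\delta/\pi}=\beta$.

The output's reward is therefore $\beta+\zeta+sG$. Here $s^2=1-\rho^2/4$, the variable $G$ is standard Gaussian, and $\zeta$ is independent of $G$ and centered, with variance at most $\rho^2/4$. The target law $N(\beta,1)$ has the same form, with $\zeta\sim N(0,\rho^2/4)$.

Let $\phi_s$ be the density of $sG$. For any such $\zeta$, Taylor's formula gives
$$D_{\rm TV}(\zeta+sG,\ sG)\le\tfrac14\,\mathbb E\zeta^2\,\|\phi_s''\|_{L^1}\le\frac{\mathbb E\zeta^2}{2s^2}\le\frac{\rho^2}7.$$
So the two reward laws are within $2\rho^2/7\le\epsilon$ of each other. The decisions ignore the component orthogonal to $\mathbf e$, which remains an independent standard Gaussian. Hence $D_{\rm TV}(q,\pi^*)\le\epsilon$. $\blacksquare$

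### E.3 Proof of Proposition 7

Here $\lambda=K$ in (13), and $\tau^2\,\mathbb E[Z\mid X]/K=(1-1/K)X$. The better of the two samples is at least as good as the one whose Gaussian term in (13) is larger in direction $\mathbf e$. The expected maximum of two independent standard Gaussians is $1/\sqrt\pi$.

Let $b_k=\mathbb E\,r(X)+R$ after $k$ rounds. Then $b_0\ge0$ and
$$b_{k+1}\ge\Big(1-\frac1K\Big)b_k+\frac\tau{\sqrt{\pi K}}.$$
Summing the geometric series gives $b_K\ge(1-e^{-1})\,\tau\sqrt{K/\pi}\ge\frac\tau3\sqrt K$. $\blacksquare$
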